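# Sensitivity of Masked Diffusion Models to Score Error: query complexity decides which observables survive

Claude

*Autonomous unpublished manuscript*

## Abstract

General convergence guarantees for discrete diffusion see an observable only through its sup norm. They become vacuous once the relative score error $\epsilon$ exceeds $d^{-1/2}$, where $d$ is the sequence length. We determine which observables remain accurate beyond this point, with no assumption on the data and no dependence on the vocabulary size. Up to a factor $\log d$, the worst-case bias of masked diffusion on an observable is $\epsilon\max_{1\le m\le\epsilon^{-2}}\sqrt m\,r(m)$. Here $r(m)$ is the accuracy to which the observable can be estimated by reading fewer than $m$ tokens. For the standard sampler, the tokens are read at random positions. For the best decoding order, they are read adaptively, so the governing quantity is randomized query complexity. The logarithm is necessary. Token frequencies have worst-case bias $(\frac12+o(1))\,\epsilon\log d$ when this quantity is small, whereas left-to-right decoding and uniform diffusion can incur order $\min(1,\epsilon\sqrt d)$.

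The upper bounds come from running query algorithms inside the sampler and chaining their outputs. The lower bounds use the adjoint equation to show that a constant logit bias steers any observable that the revealed tokens have not yet determined.

## 1 Introduction

Discrete diffusion models generate $d$ tokens by reversing a noising process with a learned score (Campbell et al., 2022; Lou et al., 2024). They are often judged by a few statistics of their output, such as $k$-mer frequencies or subgraph counts. Kan et al. (2026) build their analysis around such observables. Using the adjoint equation, they bound the bias of an observable $\psi$ by $\|\psi\|_\infty$ times a quantity free of the vocabulary size $S$.

That bound cannot tell the frequency of a token from the parity of the whole sequence. Neither can a bound in KL divergence or total variation (TV). When every score has relative error $\epsilon$, the score entropy loss can be of order $\epsilon^2d$, and these guarantees say nothing for $\epsilon\gg d^{-1/2}$. We ask: *which observables stay accurate when every token is slightly wrong, and how does the answer depend on the decoding order?*

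**Table 1.** Bias of an observable with values in $[0,1]$, under the masked rate and relative score error $\epsilon$. Constants, initialization error and discretization error are omitted. $W$ is defined in (2).

| Reference | Observables | Upper bound | Lower bound |
|---|---|---|---|
| Kan et al. (2026) | any | $\epsilon d\sqrt{\log d}$ | – |
| KL bounds with Pinsker, e.g. Dmitriev et al. (2026) | any | $\epsilon\sqrt d$ | – |
| Theorem 3.1 | any | $W(\psi,\epsilon)\log d$ | $W(\psi,\epsilon)$, for each $\psi$ |
| Theorem 3.6 | token frequencies | $\epsilon\log d$ | matching leading constant |

Our contributions are the following.

- We **characterize the worst-case bias of every observable**, at every error level, up to one logarithm. No length-independent constant can replace that logarithm.
- We show that **choosing a robust decoding order is a query complexity problem**. The lower bound covers adaptive orders, including orders that know the data distribution.
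- We obtain **explicit bounds for $k$-gram statistics**. For token frequencies, the error amplification of masked diffusion is exponentially smaller than that of left-to-right decoding or uniform diffusion.

Three techniques lead to these results.

- **Replay.** The first $n$ unmasked tokens can answer the first $n$ queries of an algorithm, and they carry KL error only $n\epsilon^2/2$.
- **Chaining.** We compare estimates made from $n$ and $2n$ tokens. Their difference concentrates well enough to absorb this KL error.
- **Steering.** We attach to each token a weak hint about the observable. Biasing the hints turns the solution of the adjoint equation into a submartingale.

## 2 Problem Formulation

**Notation.** An observable is a function $\psi:\Sigma^d\to\mathbb R$ on a finite alphabet $\Sigma$. The vocabulary is $V=\Sigma\times U$, where $U$ is a finite set of *tags* that $\psi$ ignores. The choice $|U|=1$ is the usual setting, and larger $U$ adds synonyms. The data distribution $p$ on $V^d$ is arbitrary, and $\tilde p$ is the generated distribution. The letters $c,C$ denote positive universal constants.

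**Masked Diffusion.** The forward process masks each token independently at an integrable rate $\beta(t)>0$. Let $p_t$ be its marginal and $\rho_t=\exp(-\int_0^t\beta)$. Suppose $\mathbf y$ is obtained from $\mathbf x$ by writing $v$ at a masked position $i$. The score is then (Ou et al., 2025, Theorem 1)

$$
s_t(\mathbf x)_{\mathbf y}=\frac{p_t(\mathbf y)}{p_t(\mathbf x)}=\frac{\rho_t}{1-\rho_t}\,p^i(v\mid\mathbf x), \tag{1}
$$

where $p^i(\cdot\mid\mathbf x)$ is the law of token $i$ under $p$, given the unmasked tokens of $\mathbf x$.

**Samplers.** A score estimator $\tilde s$ can be used in three ways, each starting from the all-mask sequence.

- *Case 1 (standard).* Run from time $T$ down to $0$, jumping from $\mathbf x$ to $\mathbf y$ at rate $\beta(t)\tilde s_t(\mathbf x)_{\mathbf y}$.
- *Case 2 (left-to-right).* Unmask positions $1,\dots,d$ in turn.
- *Case 3 (designed order).* A *decoding rule* picks the next position from the revealed tokens and its own coins, before the new token is drawn. It may also consult the model.

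In Cases 2 and 3, the token is drawn with probability proportional to $\tilde s_t(\mathbf x)_{\mathbf y}$, at any prescribed time $t$.

**Readers.** A *reader* is a randomized algorithm that inspects some positions of $\mathbf x\in\Sigma^d$ and outputs a number $Z$. Its *cost* is the largest number of positions it inspects. A reader of cost $q$ sees:

- in Case 1, the first $q$ positions of a uniformly random permutation;
- in Case 2, positions $1,\dots,q$;
- in Case 3, up to $q$ adaptively chosen positions.

For real $m>0$, let $r_j(m)$ be the least $r$ such that some Case $j$ reader of cost less than $m$ satisfies

$$
\Pr\big(|Z-\psi(\mathbf x)|\le r\big)\ge\tfrac34\qquad\text{for every }\mathbf x .
$$

The minimum exists, because outputs may be restricted to midpoints of two values of $\psi$. We have $r_j(1)=\frac12(\max\psi-\min\psi)$, and $r_j(m)=0$ for $m>d$. Define

$$
W_j(\psi,\epsilon)=\epsilon\max_{1\le m\le\epsilon^{-2}}\sqrt m\;r_j(m). \tag{2}
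$$

## 3 Main Results

For their score entropy bounds, Kan et al. assume $\tilde s\in[s/2,3s/2]$. We treat the width of this window as the error parameter.

**Assumption 1 (Relative Score Error).** For some $\epsilon\in(0,1]$, we have $e^{-\epsilon}s_t(\mathbf x)_{\mathbf y}\le\tilde s_t(\mathbf x)_{\mathbf y}\le e^{\epsilon}s_t(\mathbf x)_{\mathbf y}$ for every reverse move with $p_t(\mathbf x)>0$.

Let $B_j(\psi,\epsilon)$ be the supremum of $|\mathbb E_p\psi-\mathbb E_{\tilde p}\psi|$ in Case $j$, over all $U$, all $p$, and all $\tilde s$ satisfying Assumption 1. In Case 3 we then take the infimum over decoding rules.

### 3.1 Main Theorem

Proofs are given in the Appendix.

**Theorem 3.1 (Worst-Case Bias of an Observable).** For every $\psi$, every $\epsilon\in(0,1]$, and each $j\in\{1,2,3\}$,

$$
c\,W_j(\psi,\epsilon)\;\le\;B_j(\psi,\epsilon)\;\le\;C\log(2d)\,W_j(\psi,\epsilon).
$$

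The lower bound holds already for $|U|=2$, with $\tilde s/s$ depending only on the tag of the new token. In Case 3, one rule depending only on $(\psi,\epsilon)$ achieves the upper bound, and one pair $(p,\tilde s)$ forces the lower bound for all rules.

**Corollary 3.2 (Boolean Observables).** Let $\psi$ be nonconstant with values in $\{0,1\}$. Let $q_j$ be the least cost of a Case $j$ reader that computes $\psi$ with error at most $1/4$. Then

$$
c\min(1,\epsilon\sqrt{q_j})\le B_j(\psi,\epsilon)\le C\log(2d)\min(1,\epsilon\sqrt{q_j}).
$$

Here $q_3$ is the randomized query complexity $R(\psi)$. Up to a logarithm, the best decoding order therefore preserves the probability of an event exactly when $\epsilon\ll R(\psi)^{-1/2}$.

For $D=d-k+1$, let $\Psi_k$ be the class of $k$-gram statistics $\frac1D\sum_{i=1}^Df_i(x^i,\dots,x^{i+k-1})$ with $0\le f_i\le1$.

**Corollary 3.3 (Common Observables).** For large $d$, we have $W_j\asymp\min(1,\epsilon\kappa_j)$, with $\kappa_j$ as in Table 2.

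**Table 2.** Error amplification. Constants in the third row depend on $k$.

| Observable | Standard, $\kappa_1$ | Left-to-right, $\kappa_2$ | Best order, $\kappa_3$ |
|---|---|---|---|
| Frequency of a symbol | $1$ | $\sqrt d$ | $1$ |
| Indicator of a symbol at position $d$ | $\sqrt d$ | $\sqrt d$ | $1$ |
| Worst $\psi\in\Psi_k$, for fixed $k$ | $d^{(1-1/k)/2}$ | $\sqrt d$ | $1$ |
| Triangle density of a graph, one token per vertex pair | $d^{1/4}$ | $\sqrt d$ | $1$ |
| Worst $(1/d)$-Lipschitz $\psi$ in Hamming distance, over all $\Sigma$ | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |

By the last row, no decoding order improves on the TV bound when error is measured in per-token Wasserstein distance.

**Remark 3.4 (Both Ends Are Attained).** For $\psi$ with values in $[0,1]$, Lemma C.2 and Pinsker's inequality give $B_j\le\epsilon\sqrt d/2$. Hence $B_j\asymp W_j$ at every entry $\sqrt d$ of Table 2. For token frequencies in Cases 1 and 3, Theorem 3.6 gives $B_j\asymp W_j\log d$ when $\epsilon\log d\le1$.

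**Remark 3.5 (Which Error Matters).** The upper bounds use Assumption 1 only through inequality (6). It says that the KL errors of the first $n$ steps, averaged along the *sampler's own* trajectories, sum to at most $n\epsilon^2/2$.

Averaging over data contexts, as the training loss does, is not enough. Let $p$ be uniform on $\{\pm1\}^d$ and $\epsilon\le1/2$. After $n$ steps, give the next token mean $1/2$ if $n\ge16\epsilon^{-2}\log(1/\epsilon)$ and the revealed sum is at least $\epsilon n/2$. Otherwise give it mean $\epsilon$. Under $p$, the first event has probability at most $\epsilon^2$ by Hoeffding's inequality, so each step has average KL error at most $2\epsilon^2$. Under the sampler, the sum falls below $\epsilon n/2$ with probability at most $e^{-\epsilon^2n/8}$. The bias of the frequency of $+1$ therefore tends to $1/4$ as $d\to\infty$.

### 3.2 Sharp Bounds for Token and $k$-gram Statistics

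**Theorem 3.6 (Logarithmic Accumulation of Error).**

(a) Suppose a Case $j$ reader of cost $q\in[1,d]$ has finitely many possible outputs, all in $[0,1]$, and has mean $\psi(\mathbf x)$ on every $\mathbf x$. Then

$$
B_j(\psi,\epsilon)\le\frac{\epsilon\sqrt q}{2}\Big(\log\frac dq+4\Big).
$$

(b) Let $\psi$ be the frequency of $+1$ on $\{\pm1\}^d$. For $j\in\{1,3\}$, we have $B_j\asymp\min(1,\epsilon\log(2d))$. If $d\to\infty$ and $\epsilon\log d\to0$, then

$$
B_j(\psi,\epsilon)=\big(\tfrac12+o(1)\big)\,\epsilon\log d .
$$

These lower bounds need no tags.

The integral probability metric of $\Psi_k$ is $\mathrm{TV}_k$, the TV distance between window marginals averaged over the $D$ windows. Define *span decoding* as the rule that repeatedly picks a uniformly random window of length $k$ and fills its masked positions one at a time.

**Corollary 3.7 ($k$-gram TV).** Under Assumption 1, for every vocabulary and every $p$,

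$$
\begin{aligned}
\mathrm{TV}_1(p,\tilde p)&\le\tfrac{\epsilon}{2}(\log d+4)&&\text{for the standard sampler},\\
\mathrm{TV}_k(p,\tilde p)&\le\tfrac{\epsilon\sqrt k}{2}\big(\log\tfrac dk+4\big)&&\text{for span decoding}.
\end{aligned}
$$

For bigrams, the standard sampler can have constant bias at $\epsilon=d^{-1/4}$. Span decoding of the same model is accurate whenever $\epsilon\ll1/\log d$.

### 3.3 Error Under the Uniform Rate

The uniform rate replaces each token by each other token at rate $\beta(t)/S$. It does not protect even token frequencies.

**Proposition 3.8.** Let $S$ be even, and let $\psi$ be the fraction of tokens in a fixed half of the vocabulary. Suppose $\int_0^T\beta\ge\log(4\sqrt d)$. Under the uniform rate, there are $p$ and $\tilde s$ satisfying Assumption 1 with bias at least $c\min(1,\epsilon\sqrt d)$, even when the sampler starts from the exact law $p_T$.

## 4 Conclusion

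Under masked diffusion, the sensitivity of an observable to score error is governed by the number of tokens that must be revealed before its value is known. The decoding order acts as a query algorithm, and an efficient algorithm gives a robust order.

The results are worst-case statements about samplers that unmask one token at a time. The general lower bound doubles the alphabet, and the comparison with the uniform rate measures error on scores rather than on denoisers. It remains open to identify which observables pay the logarithm.

# APPENDIX

## A Related Work

**Convergence Analysis.** The closest work is Kan et al. (2026), who carry the duality method of Mimikos-Stamatopoulos et al. (2024) over to discrete diffusion. Dmitriev et al. (2026), Liang et al. (2026) and Sheriff (2026) control the whole sequence in KL or TV, so learning errors add over tokens. Feng et al. (2025) also assume accuracy in every context. They show that the number of sampling steps needed depends on whether one measures perplexity or sequence correctness. Giapitzakis et al. (2026) study error accumulation beyond path-space bounds for continuous diffusion. We know of no earlier two-sided bound that applies to each observable separately.

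**Decoding Order.** The link between masked diffusion and any-order autoregression is established in Ou et al. (2025). That the all-mask start causes no initialization error appears in Blunda et al. (2026). Zhang et al. (2026) express the KL error of an order along the model's own trajectories, which is the quantity in (6). The study *Raster or Random?* (2026) reports that random order reduces accumulated shift in image generation, which is consistent with Table 2.

**Tools.** The readers of Case 1 are the sample-based algorithms of Goldreich and Ron (2016), and the exponent $1-1/k$ is familiar from that setting. Assumption 1 resembles the source model of Santha and Vazirani (1986). Pushing a conditional expectation upward is a standard idea in tampering attacks; see Austrin et al. (2014). Chaining under information constraints is used by Asadi et al. (2018). Lemma C.3 intersects confidence intervals as in Devroye et al. (2016). Lemma C.4 combines a reduction from estimation to testing, in the style of Donoho and Liu (1991), with the minimax principle of Yao (1977).

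## B Proof of Main Theorems

Fix a case and drop the index $j$. We write $\tilde{\mathbb P}$ for the law of the sampler. We write $\mathbb P$ for the law of the same sampler, with the same rule, when it uses the exact scores. The Donsker–Varadhan inequality states that

$$
\tilde{\mathbb E}F\le \mathrm{KL}+\log\mathbb Ee^{F}, \tag{3}
$$

where KL is the divergence of the law of $F$ under $\tilde{\mathbb P}$ from its law under $\mathbb P$. We may assume that $\psi$ is nonconstant, so $W>0$.

### B.1 Proof of the Upper Bound in Theorem 3.1

For $n\ge1$, put

$$
m_n=\min(n,\epsilon^{-2}),\qquad K_n=\frac n{m_n},\qquad w_n=\frac{W}{\epsilon\sqrt{m_n}}. \tag{4}
$$

Let $N=2^{\lceil\log_2d\rceil}$. Take the readers of Lemma C.3 for $n=1,2,4,\dots,N$, with outputs $Z_n$. Run them in this order inside the sampler, using Lemma C.2. If $X$ is the final sequence, then

$$
\psi(X)=Z_1+\sum_{n}\Delta_n,\qquad \Delta_n=Z_{2n}-Z_n\ \ (n<N),\qquad \Delta_N=\psi(X)-Z_N .
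$$

The term $Z_1$ is constant, and there are $\lceil\log_2d\rceil+1$ increments. It suffices to show that $|\tilde{\mathbb E}\Delta_n-\mathbb E\Delta_n|\le400W$.

Fix $n$, and write $K=K_n$ and $G=\Delta_n/(4w_n)$. For $n<N$, the readers up to $Z_{2n}$ have total cost at most $144n$. By Lemma C.2, the two laws of $G$ then have KL divergence at most $72\epsilon^2n$. The same holds for $n=N$, since $N\ge d$.

Since $w_{2n}\le w_n$ and $K_{2n}\ge K_n$, Lemma C.3 gives $\mathbb P(|G|>2^i)\le4e^{-3^iK}$ for all integers $i\ge0$. Therefore

$$
\mathbb Ee^{K|G|}\le e^K+4\sum_{i\ge0}e^{K(2^{i+1}-3^i)}\le10e^K .
$$

*Suppose $\epsilon^2n\ge1$.* Then $K=\epsilon^2n$ and $w_n=W$. Applying (3) to $K|G|$ gives $\tilde{\mathbb E}|G|\le73+\log10$. Jensen's inequality gives $\mathbb E|G|\le1+\log10$. Hence $|\tilde{\mathbb E}\Delta_n-\mathbb E\Delta_n|\le316W$.

*Suppose $\lambda:=\epsilon\sqrt n<1$.* Then $K=1$ and $w_n=W/\lambda$. The inequality $e^{\lambda z}\le1+\lambda z+\lambda^2e^{|z|}$ gives

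$$
\log\mathbb Ee^{\pm\lambda G}\le\pm\lambda\mathbb EG+28\lambda^2 .
$$

Applying (3) to $\pm\lambda G$ yields $|\tilde{\mathbb E}G-\mathbb EG|\le100\lambda$. Multiplying by $4w_n$ gives $400W$. ∎

### B.2 Proof of the Lower Bound in Theorem 3.1

*Construction.* Take $\ell,a,b,\mu$ and the label $\sigma$ from Lemma C.4. Set $U=\{\pm1\}$, $\delta=1/(2\sqrt\ell)$ and $\tau=\epsilon/2$. To draw from $p$, first draw $\xi\sim\mu$. Then attach to its $d$ symbols independent tags of mean $\delta\sigma(\xi)$. Define

$$
\tilde s_t(\mathbf x)_{\mathbf y}=(1+\tau u)\,s_t(\mathbf x)_{\mathbf y},
$$

where $u$ is the tag of the new token. Assumption 1 holds. In Case 3, fix any rule. With the model fixed, it is a function of its coins and the revealed tokens.

*Drift of the adjoint solution.* Let $\mathcal F_n$ be generated by the rule's coins and the first $n$ revealed positions and tokens. Let $u_n$ be the $n$th revealed tag. Define

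$$
\phi_n=\mathbb E[\psi(\xi)\mid\mathcal F_n],\qquad g_n=\mathbb E[\sigma\mid\mathcal F_n].
$$

Thus $\phi_n$ is the solution of the exact adjoint equation, evaluated at the current state.

Under $\mathbb P$, the tag $u_{n+1}$ has mean $\delta\sigma$ given $\xi$ and $\mathcal F_n$. So in all three cases, step $n+1$ under $\tilde{\mathbb P}$ has conditional density $(1+\tau u_{n+1})/(1+\tau\delta g_n)$ with respect to $\mathbb P$. It follows that

$$
\tilde{\mathbb E}[\phi_{n+1}-\phi_n\mid\mathcal F_n]
=\frac{\tau\delta\operatorname{Cov}_{\mathbb P}(\sigma,\psi\mid\mathcal F_n)}{1+\tau\delta g_n}
\ge\frac{\tau\delta(b-a)}4\,(1-g_n^2). \tag{5}
$$

For the inequality, note that the covariance is $\frac12(1-g_n^2)$ times the difference between the conditional means of $\psi$ on $\{\sigma=1\}$ and $\{\sigma=-1\}$. That difference is at least $b-a$.

*The label stays uncertain.* Fix an integer $0\le n<\ell$. Let $E$ be the event $\operatorname{sign}(g_n)\ne\sigma$, with $\operatorname{sign}(0)=1$. Let $\mathbb P^0$ be the law obtained from $\mathbb P$ by making all tags fair and independent of $\xi$.

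Under $\mathbb P^0$ the tags are just coins. Revealing $n$ tokens and reporting $\operatorname{sign}(g_n)$ is then a reader of cost $n$, so $\mathbb P^0(E)\ge1/4$. On the $\sigma$-field generated by $\xi$ and $\mathcal F_n$,

$$
\mathbb E\Big[\Big(\frac{d\mathbb P^0}{d\mathbb P}\Big)^2\Big]=\mathbb E^0\prod_{k\le n}\frac1{1+\delta\sigma u_k}=(1-\delta^2)^{-n}\le\frac43 .
$$

By Cauchy–Schwarz, $\mathbb P(E)\ge3/64$. Since $\mathbb P(E\mid\mathcal F_n)=(1-|g_n|)/2$, we obtain $\mathbb E(1-g_n^2)\ge3/32$.

Next we pass to $\tilde{\mathbb P}$. Under $\mathbb P$, each factor $(1+\tau\delta g_{k-1})/(1+\tau u_k)$ of $d\mathbb P/d\tilde{\mathbb P}$ has conditional mean $(1-\tau^2\delta^2g_{k-1}^2)/(1-\tau^2)$. Also $n\tau^2\le1/4$, because $\ell\le\epsilon^{-2}$. Hence, on $\mathcal F_n$,

$$
\tilde{\mathbb E}\Big[\Big(\frac{d\mathbb P}{d\tilde{\mathbb P}}\Big)^2\Big]\le(1-\tau^2)^{-n}\le\frac43 .
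$$

Since $0\le1-g_n^2\le1$, a second use of Cauchy–Schwarz gives

$$
\tilde{\mathbb E}(1-g_n^2)\ge\tfrac34\big(\tfrac3{32}\big)^2\ge\tfrac1{160}.
$$

*Conclusion.* We have $\phi_0=\mathbb E_p\psi$ and $\phi_d=\psi(X)$. Sum (5) over $0\le n<d$. All terms are nonnegative, and at least $\ell$ of them have $n<\ell$. Thus

$$
\mathbb E_{\tilde p}\psi-\mathbb E_p\psi\ge\frac{\ell\tau\delta(b-a)}{640}=\frac{\epsilon\sqrt\ell\,(b-a)}{2560}\ge cW .\qquad∎
$$

### B.3 Proof of Corollary 3.2

An estimate with error less than $1/2$ can be rounded to the exact value. So $r(m)=1/2$ for $m\le q_j$, and $r(m)=0$ for $m>q_j$. Hence $W=\frac12\min(1,\epsilon\sqrt{q_j})$. ∎

### B.4 Proof of Theorem 3.6 and Corollary 3.7

*Part (a).* Let $N=\lceil d/q\rceil$ and $\gamma=q\epsilon^2/2$. Apply Lemma C.2 to $N$ copies of the reader, with outputs $Z_1,\dots,Z_N$. The first $n$ outputs have KL divergence at most $n\gamma$. The vector $(X,Z_1,\dots,Z_N)$ has KL divergence at most $N\gamma$.

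Let $M_k$ be the multiset $\{Z_1,\dots,Z_k\}$, and let $\bar Z_k$ be its mean. Define

$$
e_k=\tilde{\mathbb E}\;\mathrm{KL}\big(\tilde{\mathbb P}(Z_k\in\cdot\mid M_k)\,\big\|\,\mathrm{Unif}(M_k)\big).
$$

Reveal the first $n$ outputs in the order $M_n,Z_n,Z_{n-1},\dots,Z_2$. Under $\mathbb P$ they are exchangeable, so each $Z_k$ is a uniform draw from $M_k$ given what precedes it in this order. The chain rule and the convexity of KL give

$$
\sum_{k=2}^ne_k\le n\gamma\qquad\text{for all }n\le N .
$$

We have $\bar Z_k-\bar Z_{k-1}=(Z_k-\bar Z_k)/(k-1)$. By the inequalities of Pinsker and Jensen,

$$
|\tilde{\mathbb E}(Z_k-\bar Z_k)|\le\sqrt{\frac{e_k}2}\le\sqrt{\frac\gamma2}\Big(1+\frac{e_k-\gamma}{2\gamma}\Big).
$$

The partial sums $\sum_{k=2}^n(e_k-\gamma)$ are at most $\gamma$, and the weights $1/(k-1)$ decrease from $1$. Summation by parts gives $\sum_k(e_k-\gamma)/(k-1)\le\gamma$. Therefore

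$$
|\tilde{\mathbb E}(\bar Z_N-Z_1)|\le\sqrt{\frac\gamma2}\Big(\sum_{k=1}^{N-1}\frac1k+\frac12\Big)\le\sqrt{\frac\gamma2}\Big(\log\frac dq+\frac32\Big).
$$

Two end terms remain. Pinsker's inequality gives $|\tilde{\mathbb E}Z_1-\mathbb E_p\psi|\le\sqrt{\gamma/2}$. Hoeffding's lemma, applied given $X$, gives $\mathbb Ee^{\lambda(\bar Z_N-\psi(X))}\le e^{\lambda^2/(8N)}$. Optimizing over $\lambda$ in (3) yields $|\tilde{\mathbb E}(\bar Z_N-\psi(X))|\le\sqrt{\gamma/2}$. Adding the three bounds proves (a), since $\sqrt{\gamma/2}=\epsilon\sqrt q/2$.

*Corollary 3.7.* Take $\Sigma=V$. Use the reader that picks a uniform window $i$ and outputs the value of $f_i$ on it. For $k=1$ this is a Case 1 reader. For general $k$, span decoding is a rule of the form given in Lemma C.2, and it does not depend on the $f_i$. Take the supremum over $\Psi_k$.

*Part (b).* The upper bounds follow from (a) and $B\le1$. For the lower bounds, let $p$ be the $\mathrm{Beta}(\alpha/2,\alpha/2)$ mixture of i.i.d. sequences. After any $n$ positions reveal the values $u_1,\dots,u_n$, every masked token has conditional mean

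$$
\theta_n=\frac{u_1+\dots+u_n}{n+\alpha},\qquad\text{and}\qquad\theta_n-\theta_{n-1}=\frac{u_n-\theta_{n-1}}{n+\alpha}.
$$

Let $\tilde s=e^{\epsilon'u}s$, where $u$ is the new value and $0<\epsilon'\le\epsilon$. Put $\tau=\tanh\epsilon'$. Whatever the order,

$$
\tilde{\mathbb E}[u_n-\theta_{n-1}\mid u_1,\dots,u_{n-1}]=\frac{\tau(1-\theta_{n-1}^2)}{1+\tau\theta_{n-1}}\in\Big[\frac{\tau(1-\theta_{n-1}^2)}{1+\tau},\,2\tau\Big].
$$

Let $L=\sum_{n=1}^d(n+\alpha)^{-1}$. Then $\theta_n$ is the sum of a martingale with variance at most $1/\alpha$ and a drift in $[0,2\tau L]$. Hence $\tilde{\mathbb E}\theta_n^2\le2/\alpha+8\tau^2L^2$. Since $\psi=\frac12+\frac{d+\alpha}{2d}\theta_d$ and $\mathbb E_p\psi=\frac12$, summing the drifts gives

$$
\mathbb E_{\tilde p}\psi-\mathbb E_p\psi\ge\frac{\tau L}{2(1+\tau)}\Big(1-\frac2\alpha-8\tau^2L^2\Big).
$$

With $\alpha=8$ and $\tau=\min(\tanh\epsilon,1/(4L))$, this is at least $\tau L/16\ge c\min(1,\epsilon\log(2d))$. With $\alpha=\log d$ and $\epsilon'=\epsilon$, we have $L\sim\log d$, which gives the asymptotic statement. ∎

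## C Proof of Auxiliary Lemmas

**Lemma C.1 (Composition).** Readers of one case, run in succession with independent coins, can be simulated by a single reader of that case. The simulation answers the first $n$ queries from its first $n$ reads. Later readers may be chosen according to earlier outputs, provided their costs are fixed in advance.

*Proof.* Cases 2 and 3 are immediate. In Case 1, the list $J_1,J_2,\dots$ of all queried positions has a law that depends only on the costs and is invariant under permutations of the positions. Let $\nu_k\le k$ be the rank of $J_k$ in order of first appearance. If $I$ is an independent uniform permutation, then $(I_{\nu_k})_k$ has the law of $(J_k)_k$. Draw $\nu$ from private coins, and use $I_{\nu_k}$ as the $k$th queried position. ∎

**Lemma C.2 (Replay).** Fix a finite list of readers of one case. Their outputs can be defined jointly with the final sequence $X$ of a sampler of that case, so that the following hold under Assumption 1.

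1. Under $\mathbb P$, we have $X\sim p$, and the outputs are those of independent runs on $X$. Under $\tilde{\mathbb P}$, we have $X\sim\tilde p$.
2. If an initial part of the list has total cost at most $n$, its outputs have $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le n\epsilon^2/2$.
3. All the outputs together with $X$ have $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\le d\epsilon^2/2$.

In Case 3, the rule simulates the readers, unmasks each position when it is first queried, and then finishes in any order.

*Proof.* Assumption 1 keeps the sampler on states of positive probability. In Case 1 every position is filled, since $\int_0^T\beta\rho_t/(1-\rho_t)\,dt=\infty$. Let $Y_n=(I_n,X^{I_n})$ be the $n$th unmasked position and token, and let $\omega$ collect all private coins.

With exact conditionals, sampling is equivalent to drawing $X\sim p$ first and then uncovering its entries. In Case 1, (1) gives the same total rate at every masked position. So under $\mathbb P$, the order $I$ is uniform and independent of $X$. Feed the uncovered tokens to the simulation of Lemma C.1. This proves claim 1, and shows that the first $n$ answers are functions of $\omega,Y_1,\dots,Y_{\min(n,d)}$.

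Now condition on $\omega$ and $Y_1,\dots,Y_{n-1}$. In Case 1, condition also on the first $n$ jump times. By (1), the exact law $\pi$ of $Y_n$ does not depend on those times. The approximate law is proportional to $\pi e^h$ for some $|h|\le\epsilon$. With $\Lambda(z)=\log\mathbb E_\pi e^{zh}$, its divergence from $\pi$ is

$$
\Lambda'(1)-\Lambda(1)=\int_0^1z\Lambda''(z)\,dz\le\frac{\epsilon^2}2,
$$

because $\Lambda''$ is a variance of $h$. By convexity, the bound survives averaging over the jump times. The chain rule gives

$$
\mathrm{KL}\big(\tilde{\mathbb P}_{\omega,Y_1,\dots,Y_n}\,\big\|\,\mathbb P_{\omega,Y_1,\dots,Y_n}\big)\le\frac{n\epsilon^2}2\qquad(n\le d). \tag{6}
$$

Claims 2 and 3 follow by data processing. ∎

**Lemma C.3 (A Reader with Light Tails).** With the notation (4), for each $n\ge1$ there is a reader of cost at most $36n$ whose output satisfies

$$
\Pr\big(|Z_n-\psi(\mathbf x)|>2^{i+1}w_n\big)\le2e^{-3^iK_n}
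$$

for all $\mathbf x$ and all integers $i\ge0$. The output $Z_1$ is constant.

*Proof.* Write $m,K,w$ for $m_n,K_n,w_n$. If $4^{-i}m>1$, then (2) gives $r(4^{-i}m)\le2^iw$. Let $z_i$ be a median of $\lceil8\cdot3^iK\rceil$ independent runs of the corresponding reader. By Hoeffding's inequality, the interval

$$
A_i=[z_i-2^iw,\;z_i+2^iw]
$$

misses $\psi(\mathbf x)$ with probability at most $e^{-3^iK}$.

If $4^{-i}m\le1$, let $z_i$ be the midpoint of the range of $\psi$. Then $A_i$ always contains $\psi(\mathbf x)$, since $r(1)\le W/\epsilon=w\sqrt m\le2^iw$.

By Lemma C.1, the total cost is at most $\sum_{i\ge0}9\cdot3^iK\cdot4^{-i}m=36n$. Output the midpoint of $\bigcap_{l\ge i_*}A_l$, where $i_*$ is the least index for which this set is nonempty.

Suppose $\psi(\mathbf x)\in A_l$ for all $l\ge i$. Then $i_*\le i$, so both $Z_n$ and $\psi(\mathbf x)$ lie in $A_i$. The supposition fails with probability at most $\sum_{l\ge i}e^{-3^lK}\le2e^{-3^iK}$. For $n=1$, every $z_i$ is the midpoint of the range. ∎

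**Lemma C.4 (A Hard Decision Problem).** There are $1\le\ell\le\min(d,\epsilon^{-2})$, reals $a<b$, and a law $\mu$ on $\{\psi\le a\}\cup\{\psi\ge b\}$ with the following properties. Let $\sigma=-1$ on the first set and $\sigma=1$ on the second.

1. We have $\epsilon\sqrt\ell\,(b-a)\ge W/128$.
2. Every reader of cost less than $\ell$ guesses $\sigma$ wrongly with probability at least $1/4$ under $\mu$.

*Proof.* Call $(a,b)$ *easy* if some reader of cost less than $\ell$ outputs $\sigma$ with probability at least $3/4$ on every input in the two sets. If a pair is not easy, then both sets are nonempty and $\ell\le d$. The minimax theorem, applied to the finite game between inputs and deterministic readers, then provides $\mu$. (In Case 1, the payoff is averaged over the permutation.) It remains to find a pair that is not easy and satisfies property 1.

Let $m$ attain the maximum in (2), and let $r=r(m)>0$. If $m\le4096$, take $\ell=1$, $a=\min\psi$ and $b=\max\psi$. This pair is not easy, and $\epsilon(b-a)\ge2\epsilon r\ge W/32$.

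Otherwise take $\ell=m/4096$. Every pair $(a,a+r/2)$ satisfies property 1. Suppose that all of them are easy. We construct a reader that contradicts the definition of $r$.

By maximality, $r(m/64)\le8r$. A median $z$ of 24 runs therefore satisfies $|z-\psi(\mathbf x)|\le8r$, except with probability $e^{-3}<1/8$. Put $a_k=z-8r+kr/2$ for $0\le k\le32$. Decide each of the 32 pairs $(a_k,a_{k+1})$ by a majority of 49 runs, padding all runs to a common cost. The probability of a wrong answer on any pair for which $\sigma(\mathbf x)$ is defined is at most $32e^{-49/8}<1/8$.

Output $a_h$, where $h$ is the number of answers equal to $1$. If no failure occurs and $\psi(\mathbf x)\in[a_k,a_{k+1}]$, then $h\in\{k,k+1\}$. The output is then within $r/2$ of $\psi(\mathbf x)$. By Lemma C.1, the cost is less than

$$
\frac{24m}{64}+\frac{32\cdot49\,m}{4096}<m .
$$

Hence $r(m)\le r/2$, a contradiction. ∎

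## D Proof of Corollary 3.3

Every observable in Table 2 has $r\le1/2$. It therefore suffices to show that $m\,r(m)^2=O(\kappa^2)$ for all $m$, and that $r(m_0)=\Omega(1)$ for some $m_0=\Omega(\kappa^2)$.

For the lower bounds we use the following observation. Suppose the values of $\psi$ under two input laws are separated by a gap $\gamma$, and the reader's views under them have TV distance less than $1/2$. Then the reader's accuracy is at least $\gamma/2$.

**Entries equal to 1.** Each has a bounded unbiased reader of constant cost. Averaging independent runs gives $r(m)=O(m^{-1/2})$. Also $r(1)=1/2$, using the frequency of $1^k$ in the third row.

**Entries equal to $\sqrt d$.** The upper bound holds because $r(m)=0$ for $m>d$. The lower bounds are as follows.

- In Case 2, fix a prefix of $\lfloor d/6\rfloor$ zeros and continue with all zeros or all ones. This changes the observables in the first four rows by a constant.
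- In Case 1, a reader of cost at most $d/4$ sees position $d$ with probability at most $1/4$.
- For the last row, let $\Sigma$ be a field with at least $d$ elements, and let $h=\lfloor d/2\rfloor$. For $\sigma\in\{0,1\}$, let $C_\sigma$ consist of the evaluations at $d$ distinct points of the polynomials $\sigma z^h+(\text{lower terms})$. Any $h$ entries of a uniform element of either set are independent and uniform, so $h$ adaptive reads cannot distinguish the sets. They are at Hamming distance at least $d/2$. Take $\psi=\operatorname{dist}(\cdot,C_0)/d$.

**$k$-grams in Case 1.** For $m\le d$, keep each position independently with probability $\eta=m/(8d)$. Fewer than $m$ positions are kept with probability at least $7/8$, and on that event a Case 1 reader can simulate the sample. Weighting each fully observed window by $\eta^{-k}$ gives an unbiased estimate with variance at most $2k/(D\eta^k)$. By Chebyshev's inequality, $r(m)^2=O(\min(1,d^{k-1}/m^k))$. Hence $m\,r(m)^2=O(d^{1-1/k})$.

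Conversely, take $\lfloor d/k\rfloor$ disjoint binary blocks of length $k$, and set any remaining positions to zero. Make the blocks independent and uniform, subject to all being even or all being odd. The number of even blocks divided by $D$ lies in $\Psi_k$ and has gap at least $1/k$. The two views agree unless a whole block is read. For cost at most $m_0=d^{1-1/k}/4$, this has probability at most $(d/k)(m_0/d)^k\le1/4$.

**Triangles in Case 1.** Let the graph have $N$ vertices, so $d=\binom N2$. The same weighted estimator has variance $O((N\eta)^{-3}+(N^2\eta)^{-1})$, where the second term comes from pairs of triangles sharing an edge. Thus $r(m)^2=O(\min(1,N^3/m^3+1/m))$ and $m\,r(m)^2=O(N)$.

Conversely, two-color the vertices uniformly at random. Join either all bichromatic pairs or all monochromatic pairs. The triangle densities are $0$ and at least $1/4-o(1)$, respectively. If the pairs read form a forest, the answers are independent fair bits under both laws. For cost at most $m_0=N/4$ and large $N$, the expected number of cycles is at most $\sum_{l\ge3}N^l(m_0/d)^l/(2l)<1/4$. ∎

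## E Proof of Proposition 3.8

Give token $v$ the color $u(v)=1$ if it lies in the chosen half, and $u(v)=-1$ otherwise. To draw from $p$, pick a fair color and then $d$ independent uniform tokens of that color. With $M=\sum_iu(x^i)$ and $h_t=\operatorname{artanh}\rho_t$,

$$
p_t(\mathbf x)\propto\cosh(h_tM),\qquad\phi_t(\mathbf x):=\mathbb E[\psi(X_0)\mid X_t=\mathbf x]=\tfrac12+\tfrac12\tanh(h_tM).
$$

Let $J$ be the time interval on which $1/(4\sqrt d)\le\rho_t\le1/(2\sqrt d)$, so that $\int_J\beta=\log2$. On $J$ we have $1/(4\sqrt d)\le h_t\le1/\sqrt d$, and hence $e^{-2}\le s\le e^2$.

Put $\tau=\min(\epsilon/2,1/(8\sqrt d))$. For $t\in J$, let $\tilde s=(1+\tau u)s$, where $u$ is the color of the new token. At other times let $\tilde s=s$.

The function $\phi$ solves the backward equation of the exact reverse process. Differentiating $\mathbb E_{\tilde p_t}\phi_t$ along $J$ gives

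$$
\mathbb E_{\tilde p}\psi-\mathbb E_p\psi=\int_J\mathbb E_{\mathbf x\sim\tilde p_t}\sum_{\mathbf y}\frac{\beta(t)}S\,\big(\tilde s_t(\mathbf x)_{\mathbf y}-s_t(\mathbf x)_{\mathbf y}\big)\big(\phi_t(\mathbf y)-\phi_t(\mathbf x)\big)\,dt, \tag{7}
$$

where $\mathbf y$ ranges over the Hamming neighbors of $\mathbf x$. Every term is nonnegative, because the increment of $\phi_t$ is zero or has the sign of $u$.

If $|M|\le3\sqrt d$, each of the $dS/2$ color-changing moves has $|\phi_t(\mathbf y)-\phi_t(\mathbf x)|\ge h_t/\cosh^2(5)$. The sum in (7) is then at least $c\beta(t)\tau\sqrt d$.

It remains to bound the probability of this event. For $t\in J$, we have $\mathbb E_{p_t}M^2\le d+\rho_t^2d^2\le5d/4$, so $p_t(|M|\le3\sqrt d)\ge31/36$. The path-space KL formula, together with $(1+z)\log(1+z)-z\le z^2$, gives

$$
\mathrm{KL}(\tilde p_t\|p_t)\le\int_J\tilde{\mathbb E}\sum_{\mathbf y}\frac\beta S\Big(\tilde s\log\frac{\tilde s}s-\tilde s+s\Big)\le e^2d\tau^2\log2<\frac18 .
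$$

By Pinsker's inequality, $\tilde p_t(|M|\le3\sqrt d)\ge1/2$. Therefore (7) is at least $c\tau\sqrt d$, which has order $\min(1,\epsilon\sqrt d)$. ∎
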